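# The Implicit Ridge of Randomized Component Analysis with Gaussian Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized nonlinear Canonical Correlation Analysis (RCCA) replaces each kernel by $m$ random features. It is run with almost no ridge, on the grounds that randomness regularizes. Bounds based on kernel approximation say nothing in this regime.

We determine this regularization for complex Fourier features of the Gaussian kernel, on fixed data of bounded radius in any dimension. It is a ridge that depends on the frequency and solves a fixed-point equation. Our one further hypothesis is a growth condition on the effective dimension near $m$. The condition allows a zero ridge, and it holds at most scales $m$ unless both the ridge and the kernel eigenvalues are superpolynomially small.

Under these hypotheses, the regression residual of each target matches that of a deterministic kernel to relative error $m^{-1/2+o(1)}$. The in-sample canonical correlations match those of kernel CCA with the deterministic kernels to within $m^{o(1)}\sqrt{(1+\chi)/m}$, where $\chi$ is the sum of the squared kernel correlations. Neither bound involves the sample size or the dimension. The dependence on frequency is essential: on some data sets the features fit a weak kernel eigenvector almost perfectly and miss a much stronger one.

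## 1. Introduction

Kernel Canonical Correlation Analysis (KCCA) searches for maximally correlated nonlinear functions of two views of a sample (Bach & Jordan, 2002). It needs a ridge, because otherwise a rich kernel makes any two views perfectly correlated.

Lopez-Paz et al. (2014) made the method scalable by running linear CCA on $m$ random features of each view. Their analysis compares this algorithm, RCCA, with KCCA at the same ridge $\lambda$. In our normalization, their bound has order $\lambda^{-1}\sqrt{\log n/m}$. Their experiments, however, use a ridge of $10^{-8}$, for which the bound is vacuous, and they credit the random features with the missing regularization. This leaves open what RCCA computes in the regime where it is used.

There is a natural guess. When the features are Gaussian vectors, using $m$ of them amounts to keeping the kernel and enlarging the ridge (Jacot et al., 2020). Proofs of this law rely on the concentration of quadratic forms in a feature. Fourier features of general data lack that property, even in high dimension.

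We show that the guess can fail badly, and we prove the law that replaces it. The setting is the Gaussian kernel with features $e^{\mathrm i\langle w,x\rangle}$, data of bounded radius, and a *regular* number of features (Section 2). The data are otherwise arbitrary and are not assumed to be random.

- The features act as a ridge $\kappa(w)$ that varies with the frequency $w$. Equivalently, they replace the Gaussian kernel by another shift-invariant kernel. Theorem 5 proves this for every fixed test vector or matrix, down to ridge zero.
- RCCA has the canonical correlations of KCCA with the new kernels (Theorem 6). The rate is attained up to a factor $m^{o(1)}$.
- The scalar law is correct when one function, the ridge leverage, is nearly constant. In general no scalar ridge works, since the features can reverse the order of the kernel's eigenvectors (Theorem 7).

The step that uses the Fourier structure is a gradient estimate for the logarithm of the leverage (Lemma 2). It takes the place of the concentration of quadratic forms.

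We do not treat other kernels, real cosine features, Nyström features, irregular $m$, or correlations on test data. The results are asymptotic in $m$, and we report no experiments.

### 1.1. Related Work

Random Fourier features were introduced by Rahimi & Recht (2007). Bach (2017), Avron et al. (2017) and Rudi & Rosasco (2017) determine how many features suffice to imitate a kernel at a given ridge. They bound the error, but do not identify its value when the implicit ridge dominates.

Exact laws with a scalar ridge are known for Gaussian features (Jacot et al., 2020) and sub-Gaussian sketches (Dereziński et al., 2020). They are also known under hypotheses that make quadratic forms concentrate (Cheng & Montanari, 2024; Defilippis et al., 2024; Cheng, 2026). Nonlinear features have been analyzed when $n$, $d$ and $m$ are proportional and the data matrix has bounded norm (Louart et al., 2018; Liao et al., 2020), and for uniform data on a sphere (Hu et al., 2024). Wen et al. (2025) exhibit failures of Gaussian equivalence in a quadratic scaling regime. Kim (2026) studies finite-width corrections at fixed sample size and positive ridge.

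The form of our fixed-point equation is not new. At ridge zero it is a regularized version of Tyler's scatter equation (Tyler, 1987; Pascal et al., 2014). Malzahn & Opper (2001) derived an equation of this kind as an approximation to learning curves. Niu et al. (2025) use one for the inversion bias of oversampled row sampling. What we add is a proof that it governs a single draw of Fourier features, without oversampling and without a ridge. The leave-one-out method follows Silverstein & Bai (1995), and the notation $\prec$ follows Knowles & Yin (2017).

## 2. Random Fourier Features

Let $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed, be scaled so that the kernel is $\exp(-|x-x'|^2/2)$. For $w\sim\mathcal N(0,I_d)$ define
$$z=z(w)=n^{-1/2}\big(e^{\mathrm i\langle w,x_j\rangle}\big)_{j\le n},\qquad K=\mathbb E\,zz^* .$$
Then $|z|=1$, and $K$ is the kernel matrix divided by $n$. We write $\|\cdot\|$ for the operator norm and $K+\nu$ for $K+\nu I$.

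Let the columns of $Z$ be $m$ independent copies of $z$, and let $\hat K=ZZ^*/m$. For a ridge $\lambda\in[0,1]$, the *random smoother* is $\hat S=\hat K(\hat K+\lambda)^{-1}$. At $\lambda=0$ it is the orthogonal projection onto the span of the features. In both cases
$$f^*(I-\hat S)f=\min_{\alpha\in\mathbb C^m}\ |f-Z\alpha|^2+m\lambda|\alpha|^2. \tag{1}$$

The effective dimension is $N(\nu)=\operatorname{tr}K(K+\nu)^{-1}$. For real $k>0$ put
$$\nu_k=\inf\{\nu>0:N(\nu)\le k\},\qquad \gamma_k=\lambda+\nu_k,\qquad\gamma=\gamma_m .$$
Note that $\nu_k\le1/k$, and that $N(\nu_k)=k$ whenever $\nu_k>0$.

**Definition.** Let $\beta\ge1$. An instance (data, $\lambda$, $m$) is *$\beta$-regular* if $|x_j|\le\beta$ for all $j$, and
$$\gamma_m\ge m^{-\beta},\qquad \gamma_{m/t}\le(2t)^\beta\gamma_{mt}\quad\text{for }1\le t\le m^{1/\beta}. \tag{2}$$

The second inequality excludes an abrupt drop of $\gamma_k$ near $k=m$, such as the one at the interpolation threshold. It holds when $\gamma_k$ is comparable to a power of $k$. It also holds at most scales under a much weaker condition.

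**Theorem 1.** *Suppose that $|x_j|\le r$ for all $j$ and that $\gamma_M\ge M^{-\alpha}$. (The latter holds if $\lambda$, or the $2M$-th largest eigenvalue of $K$, is at least $M^{-\alpha}$.) For every $\eta\in(0,1)$ there is $\beta=\beta(r,\alpha,\eta)$ such that, for $M\ge M_0(\alpha,\eta)$, the values $m\le M$ that are not $\beta$-regular satisfy $\sum 1/m\le\eta\log M$.*

*Proof.* The values outside $[M^{\eta/4},M^{1-\eta/4}]$ contribute at most $(\eta/2)\log M+O(1)$. Inside this range, the first inequality of (2) holds if $\beta\ge4\alpha/\eta$.

The function $\varphi(s)=-\log\gamma_{e^s}$ is nondecreasing, and it grows by at most $\log(2M^\alpha)$ on $[0,\log M]$. By the Vitali covering lemma, the subintervals on which its average slope exceeds $\beta/2$ cover a set of measure at most $6\log(2M^\alpha)/\beta$.

Let $\beta\ge8/\eta$. If $m$ violates the second inequality at $t$, then $[\log(m/2t),\log(2mt)]$ is such a subinterval, and it contains $[\log m,\log(m+1)]$. These $m$ therefore contribute at most $12\log(2M^\alpha)/\beta$. Take $\beta$ large. ∎

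From now on $\beta$ is fixed, the instance is $\beta$-regular, and $m$ is large. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $m^{-D}$ once $m\ge m_0$. We write $\xi\prec\zeta$ if $\xi\le m^\varepsilon\zeta$ w.o.p. for every $\varepsilon>0$. The threshold $m_0$ depends only on $\beta$ and on fixed exponents such as $\varepsilon$ and $D$. It does not depend on $n$, $d$, $\lambda$, the data or any test matrix.

Such bounds survive polynomially many unions. They also pass to expectations when $\zeta$ is deterministic and $\xi\le m^{O(1)}\zeta$ almost surely.

For a small fixed $\delta>0$, put $\gamma_+=\gamma_{m^{1-\delta}}$, $\nu_-=\nu_{m^{1+\delta}}$ and $\gamma_-=\lambda+\nu_-$. Then
$$\gamma_-\le\gamma\le\gamma_+\le2^\beta m^{\beta\delta}\gamma_-,\qquad N(\gamma_+)\le m^{1-\delta}. \tag{3}$$
Since $\delta$ is arbitrary, powers of $\gamma_+/\gamma_-$ are absorbed by $\prec$.

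### 2.1. Moments, Leverage and Kernel Matrices

We use Gaussian hypercontractivity and Gaussian concentration in their standard forms (Janson, 1997; Boucheron et al., 2013). Fix any constant $C>0$. For a matrix $F$ with $n$ rows, let $b(F)=\operatorname{tr}F^*KF+m^{-C}\|F\|^2$.

**Lemma 1.** *For fixed $p\ge2$ and $\varepsilon>0$, and large $m$, every $F$ satisfies $(\mathbb E|F^*z|^p)^{2/p}\le m^\varepsilon b(F)$. In particular $|F^*z|^2\prec b(F)$.*

*Proof.* Let $z^{(k)}$ be the Hermite component of $z$ of degree $k$. The corresponding component of $e^{\mathrm i\langle w,x\rangle}$ has squared $L^2$ norm $e^{-|x|^2}|x|^{2k}/k!$. Hence $\mathbb E|F^*z^{(k)}|^2\le\|F\|^2\beta^{2k}/k!$. By orthogonality it is also at most $\operatorname{tr}F^*KF$.

Hypercontractivity, which holds for vector-valued functions too, bounds the $L^p$ norm of $F^*z^{(k)}$ by $p^{k/2}$ times its $L^2$ norm. Thus, for every $\ell$,
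$$\|F^*z\|_{L^p}\le4p^{\ell/2}(\operatorname{tr}F^*KF)^{1/2}+\|F\|\sum_{k>\ell}\frac{(\beta\sqrt p)^k}{\sqrt{k!}} .$$
Take $\ell=\lfloor\varepsilon\log m/(2\log p)\rfloor$. Then $p^\ell\le m^{\varepsilon/2}$, and the last sum decays faster than any power of $m$. Markov's inequality gives the second claim. ∎

Without a ridge the algorithm ignores the scale of each feature, so unusually small features matter as much as large ones. The next lemma rules them out. The *leverage* of a frequency is $Q_\nu(w)=z(w)^*(K+\nu)^{-1}z(w)$, and its mean is $N(\nu)$.

**Lemma 2.** *Uniformly over $\nu\ge m^{-C}$, the function $\log Q_\nu$ has Lipschitz constant $o(\sqrt{\log m})$. Consequently $Q_\nu\prec N(\nu)$ and $N(\nu)\prec Q_\nu$.*

*Proof.* Fix a unit vector $a\in\mathbb R^d$ and let $\Delta=\operatorname{diag}(\langle a,x_j\rangle)$, so that $\partial_az=\mathrm i\Delta z$. Write $K_\nu=K+\nu$. Gaussian integration by parts gives
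$$\mathbb E\big[\langle a,w\rangle zz^*\big]=\mathrm i(\Delta K_\nu-K_\nu\Delta).$$
Fix $w$ and put $h=K_\nu^{-1}z(w)$, so that $h^*K_\nu h=Q_\nu(w)$. With $w'$ a fresh frequency,
$$\partial_aQ_\nu(w)=\mathrm i\,z^*(K_\nu^{-1}\Delta-\Delta K_\nu^{-1})z=\mathbb E\big[\langle a,w'\rangle\,|h^*z(w')|^2\big].$$

Split this expectation at $|\langle a,w'\rangle|=t$. The bounded part is at most $tQ_\nu(w)$ in modulus. By Cauchy–Schwarz and Lemma 1 with $p=4$, the rest is at most $2e^{-t^2/8}m^\varepsilon Q_\nu(w)$. The choice $t=\sqrt{8\varepsilon\log m}$ gives a Lipschitz constant $L\le t+2$, and $\varepsilon$ is arbitrary.

Gaussian concentration gives $0\le\log N(\nu)-\mathbb E\log Q_\nu\le L^2/2$. It also bounds by $2e^{-s^2/2L^2}$ the probability that $\log Q_\nu$ deviates from its mean by $s$. Take $s=\varepsilon\log m$ and use $L^2=o(\log m)$. ∎

To pass from one feature to $m$ of them, we need a Bernstein inequality that is free of the ambient dimension.

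**Theorem 2** (Tropp, 2015, Theorem 7.7.1)**.** *Let $Y_i$ be independent, centered Hermitian matrices with $\|Y_i\|\le L$. Suppose $\sum_i\mathbb EY_i^2\preceq\Sigma$, and let $v=\|\Sigma\|$. For $t\ge\sqrt v+L/3$,*
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}\Sigma}{v}\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).$$

**Lemma 3.** *For deterministic $F$,*
$$\|F^*(\hat K-K)F\|\prec\sqrt{\|F^*KF\|\,b(F)/m}+b(F)/m .$$
*In particular $\|F^*Z\|^2\prec m\|F^*KF\|+b(F)$.*

*Proof.* Discard the summands $F^*z_iz_i^*F$ whose norm exceeds $L=m^\varepsilon b(F)$. By Lemma 1, none is discarded w.o.p., and the mean of each changes by at most $b(F)/m$. Apply Theorem 2 with $\Sigma=mLF^*KF+L^2\Pi$, where $\Pi$ is any projection of rank one. Here $\operatorname{tr}\Sigma/\|\Sigma\|\le m+1$. ∎

**Lemma 4.** *For every $\varepsilon>0$, w.o.p.,*
$$K+\gamma\preceq m^\varepsilon(\hat K+\gamma),\qquad \lambda+Z^*Z/m\succeq m^{-\varepsilon}\gamma .$$
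*Both bounds remain true when one column of $Z$ is deleted.*

*Proof.* Lemma 3 with $F=(K+\gamma_+)^{-1/2}$ gives an error $\prec m^{-\delta/2}$. Deleting a column adds an error $\prec m^{-\delta}$. Hence $K+\gamma_+\preceq2(\hat K+\gamma_+)$ w.o.p., and (3) gives the first bound.

For the second it suffices to show that $\lambda+Z^*Z/m\succeq\gamma_-/2$. This is immediate if $\nu_-\le\lambda$. Otherwise $\nu_-\ge\gamma_-/2$ and $N(\nu_-)=m^{1+\delta}$. Let $\Phi=(K+\nu_-)^{-1/2}Z$. By Lemma 2, the diagonal entries of $\Phi^*\Phi$ exceed $m^{1+3\delta/4}$ w.o.p. By Lemma 3, $\|\Phi\|^2\prec m^{1+\delta}$.

Let $I,J$ be disjoint sets of columns. Condition on $\Phi_I$ and apply Lemma 3 with $F=(K+\nu_-)^{-1/2}\Phi_I$ to the features in $J$, completed by fresh ones. This gives
$$\|\Phi_I^*\Phi_J\|^2\prec m\|\Phi_I\|^2\prec m^{2+\delta}.$$
Now halve $\{1,\dots,m\}$ recursively. This writes the off-diagonal part of $\Phi^*\Phi$ as a sum of $\lceil\log_2m\rceil$ block-diagonal matrices, in which every block has norm $\|\Phi_I^*\Phi_J\|$ for some disjoint pair. The off-diagonal part therefore has norm $\prec m^{1+\delta/2}$. Hence $Z^*Z\succeq\nu_-\Phi^*\Phi\succeq m\nu_-$ w.o.p. Principal submatrices inherit this bound. ∎

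## 3. The Implicit Ridge

We define a ridge $\kappa(w)$ and a matrix $K_\star\succeq0$ by the equations
$$\kappa(w)=\lambda+\frac1m\,z(w)^*(I+K_\star)^{-1}z(w),\qquad K_\star=\mathbb E\,\frac{z(w)z(w)^*}{\kappa(w)} . \tag{4}$$
Thus $K_\star$ is the normalized matrix of the shift-invariant kernel whose spectral density is the Gaussian density divided by $\kappa$. If $\kappa$ is constant, averaging (4) gives the scalar equation $\kappa=\lambda+\kappa N(\kappa)/m$ of Jacot et al. (2020).

**Theorem 3.** *For a $\beta$-regular instance with $m$ large, (4) has a unique solution, and $K_\star$ is real. Moreover $\kappa(w)\prec\gamma\prec\kappa(w)$, and for every $\varepsilon>0$ and large $m$,*
$$m^{-\varepsilon}(I+K/\gamma)\preceq I+K_\star\preceq m^\varepsilon(I+K/\gamma). \tag{5}$$

*Proof.* For positive definite $M$, let $\kappa_M=\lambda+z^*M^{-1}z/m$ and $\Psi(M)=I+\mathbb E[zz^*/\kappa_M]$. The map $\Psi$ is continuous and order preserving, and we seek a fixed point $M=I+K_\star$. Put
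$$M_-=\tfrac12I+K/(4\gamma_+),\qquad M_+=2I+4K/\gamma_- .$$

By Lemma 2 and (3), $\kappa_{M_-}\le\lambda+4\gamma_+Q_{\gamma_+}/m\le2\gamma_+$ w.o.p. If $q$ is the probability of failure, then
$$\Psi(M_-)\succeq I+(K-q)/(2\gamma_+)\succeq M_- .$$

Next, $\kappa_{M_+}\ge\gamma_-/2$ w.o.p. This is clear if $\nu_-\le\lambda$. Otherwise Lemma 2 gives $z^*M_+^{-1}z\ge\nu_-Q_{\nu_-}/4\ge m\nu_-$ w.o.p. On the event of failure, of probability $q'$, use the bound $zz^*/\kappa_M\preceq mM$, which always holds. Then
$$\Psi(M_+)\preceq I+2K/\gamma_-+mq'M_+\preceq M_+ .$$
The iterates of $\Psi$ from $M_-$ therefore increase to a fixed point $M\preceq M_+$, for which $\gamma_-/2\le\kappa_M\le2\gamma_+$ w.o.p.

Let $M,M'$ be two fixed points, and let $a$ be the least number with $M'\preceq aM$. If $a>1$, then $\kappa_{M'}\ge\kappa_M/a$, so $M'\preceq aM-(a-1)I$. This contradicts the choice of $a$. By symmetry, $M=M'$.

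In particular the solution does not depend on $\delta$, and (3) gives the stated bounds. Since $\bar z$ has the law of $z$, uniqueness also shows that $K_\star$ is real. ∎

The deterministic counterpart of $\hat S$ will be
$$S=K_\star(I+K_\star)^{-1},\qquad\text{with}\quad G=I-S=(I+K_\star)^{-1}.$$
By (5), $\|G^{-1}\|\le m^{O(1)}$. We normalize the features by $u=G^{1/2}z/\sqrt{m\kappa}$. Equations (4) become
$$|u|^2=1-\lambda/\kappa\le1,\qquad m\,\mathbb E\,uu^*=S .$$
In particular $\operatorname{tr}S\le m$. Let $U=[u_1,\dots,u_m]$, $\Lambda=\operatorname{diag}(1-|u_i|^2)$ and $\Gamma=\Lambda+U^*G^{-1}U$. For a test matrix $F$ put
$$\sigma_F=\|F^*SF\|+m^{-C}\|F\|^2,\qquad\tau_F=\operatorname{tr}F^*SF+m^{-C}\|F\|^2,\qquad\psi_F=\sigma_F+\tau_F/m .$$

**Lemma 5.** *The following bounds hold, also with one column of $U$ deleted.*

1. *$|F^*u|^2\prec\tau_F/m$ and $\|U^*F\|^2\prec\psi_F$ for deterministic $F$.*
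2. *$\|(G+UU^*)^{-1}\|\prec1$ and $\|\Gamma^{-1}\|\prec1$.*
3. *$1\prec\theta(u)$, where $\theta(u)=1-u^*Su=1-|u|^2+u^*Gu$.*

*Proof.* Since $\kappa\prec\gamma$, we have $K\preceq m^\varepsilon\gamma K_\star+m^{-C'}I$ for any fixed $C'$. Hence $G^{1/2}KG^{1/2}\preceq m^\varepsilon\gamma S+m^{-C'}I$. Part 1 follows from $\gamma\prec\kappa$ and from Lemmas 1 and 3 applied to $G^{1/2}F$.

For part 2, note that
$$G+UU^*=G^{1/2}\Big(I+\sum_i\frac{z_iz_i^*}{m\kappa_i}\Big)G^{1/2},$$
and that $\Gamma$ is $\lambda+Z^*Z/m$ multiplied on both sides by $\operatorname{diag}(\kappa_i^{-1/2})$. Now use $\kappa_i\prec\gamma$, Lemma 4 and (5).

For part 3, let $\Pi$ be the spectral projection of $G$ onto the eigenvalues at most $g_0=\gamma_-/(6\gamma_+)$. Since $G^{-1}\preceq M_+$, the rank of $\Pi$ is at most the number of eigenvalues of $K$ that are at least $\gamma_+$. This number is at most $2N(\gamma_+)\le2m^{1-\delta}$. Part 1 gives $|\Pi u|^2\prec m^{-\delta}$. Hence $\theta(u)\ge g_0(1-|\Pi u|^2)\ge g_0/2$ w.o.p. ∎

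Part 3 makes the fixed point stable. For $Y\succeq0$, write $r_Y(u)=1-|u|^2+u^*Yu$.

**Lemma 6.** *Let $0<8\eta\le\theta_0\le1$. Let $\mathcal G$ be a set of vectors on which $\theta\ge\theta_0$ and $r_Y>0$, with $m\,\mathbb P(u\notin\mathcal G)\le\eta/\|G^{-1}\|$. Suppose that*
$$B=G+m\,\mathbb E\big[1_{\mathcal G}(u)\,uu^*/r_Y(u)\big]$$
*is finite and that $(1-\eta)B^{-1}\preceq Y\preceq(1+\eta)B^{-1}$. Then $\|Y-I\|\le8\eta/\theta_0$.*

*Proof.* We have $S-\eta G\preceq m\mathbb E[1_{\mathcal G}uu^*]\preceq S$. Put $c=(1+\eta)/(1-\eta)$ and $a=\max(1,\|Y\|)$. As $r_Y\le a$,
$$Y\preceq c\,(G+S/a)^{-1}\preceq c\,(I+(a-1)S),$$
by convexity of $t\mapsto1/t$. On $\mathcal G$ this gives the bound $r_Y\le a':=c\,(a-\theta_0(a-1))$. Repeating the first step with $a'$ yields $a\le ca'$. Hence $\theta_0(a-1)\le4\eta a$, and so $a-1\le8\eta/\theta_0$.

Now let $b=\min(1,\lambda_{\min}(Y))>0$. As $r_Y\ge b$,
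$$Y\succeq(1-\eta)(G+S/b)^{-1}\succeq(1-\eta)\,b\,(I+(1-b)G).$$
Using $1\ge b(2-b)$, we get $r_Y\ge b':=(1-\eta)\,b\,(1+(1-b)\theta_0)$ on $\mathcal G$. Since $b'\le1$, this gives $B\preceq I/b'$, and thus $b\ge(1-\eta)b'$. Therefore $1-b\le3\eta/\theta_0$. ∎

### 3.1. Randomized Smoothers

We control fluctuations with the matrix Efron–Stein inequality. Below, $\|\cdot\|_p$ is the Schatten norm.

**Theorem 4** (Paulin et al., 2016, Theorem 4.2)**.** *Let $H$ be a bounded Hermitian function of independent variables $w_1,\dots,w_m$, and let $H^{(i)}$ be its value after $w_i$ is resampled. Put $\mathcal V=\frac12\sum_i\mathbb E[(H-H^{(i)})^2\mid w_1,\dots,w_m]$. For every integer $p\ge1$,*
$$\mathbb E\|H-\mathbb EH\|_{2p}^{2p}\le(4p-2)^p\,\mathbb E\|\mathcal V\|_p^p .$$

CCA normally centers its features. Let $e=n^{-1/2}(1,\dots,1)^T$ and $P=I-ee^*$. The *centered* smoothers $\hat S^\circ$ and $S^\circ$ are obtained by replacing $\hat K$ with $P\hat KP$ and $K_\star$ with $PK_\star P$. The next theorem is our main result.

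**Theorem 5.** *Consider a $\beta$-regular instance, with $\lambda=0$ allowed, and fix $C>0$. For a deterministic matrix $T$ with $\|T\|\le1$, let*
$$\sigma=\|T^*S(I-S)T\|+m^{-C},\qquad\tau=\operatorname{tr}T^*S(I-S)T+m^{-C}.$$
*Then*
$$\|T^*(\hat S-S)T\|\prec\sqrt{\frac{\sigma\tau}{m}}+\frac\tau m .$$
*The same holds with $\hat S^\circ,S^\circ$ in place of $\hat S,S$.*

*Proof.* Let $W=G^{-1/2}(I-\hat S)G^{-1/2}$. We show that every deterministic $F$ satisfies
$$\|F^*(W-I)F\|\prec\sqrt{\psi_F\tau_F/m}. \tag{6}$$
The uncentered claim is the case $F=G^{1/2}T$. In proving (6) we may assume $\|F\|=1$.

**Step 1: identities.** The matrix $\Gamma$ is almost surely invertible. For $\lambda=0$, this is because (2) forces $\operatorname{rank}K>m$, and a nonzero analytic function $h^*z(w)$ vanishes only on a null set. Put $V=G^{-1}U\Gamma^{-1}$. From $\hat S=Z(Z^*Z+m\lambda)^{-1}Z^*$ we get
$$WG=I-VU^*. \tag{7}$$

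For $\lambda>0$ we have $W=(G+U\Lambda^{-1}U^*)^{-1}$. For $\lambda=0$, $W$ is the limit of this expression as $\Lambda\downarrow0$ with $G$ and $U$ fixed. In both cases $0\preceq W\preceq(G+UU^*)^{-1}\preceq G^{-1}$.

Let $W_i$ be the same matrix built without $u_i$, and let $r_i=r_{W_i}(u_i)$. The Sherman–Morrison and Schur complement formulas give
$$W=W_i-\frac{W_iu_iu_i^*W_i}{r_i},\qquad V_{\cdot i}=\frac{W_iu_i}{r_i},\qquad\frac1{r_i}=(\Gamma^{-1})_{ii}. \tag{8}$$

**Step 2: first bounds.** By Lemma 5, the quantities $\|W\|$, $\|W_i\|$, $r_i$ and $1/r_i$ are all $\prec1$. Also $V^*GV\preceq\Gamma^{-1}$ and $U^*V=I-\Lambda\Gamma^{-1}$. Thus $\|V^*(G+UU^*)V\|\prec1$, and so $\|V\|\prec1$.

Since $G+S=I$, (7) and the definition of $V$ give
$$WF=F-VU^*F+WSF,\qquad V^*F=\Gamma^{-1}U^*F+V^*SF .$$
Lemma 5 then yields
$$\|F^*WSWF\|\prec\psi_F,\qquad\operatorname{tr}F^*WSWF\prec\tau_F,\qquad\|V^*F\|^2\prec\psi_F. \tag{9}$$
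The first two bounds hold for $W_i$ as well. As $u_i$ is independent of $W_i$, Lemma 5 applied to $W_iF$ gives
$$|F^*W_iu_i|^2\prec\tau_F/m. \tag{10}$$

**Step 3: fluctuations.** Let $H=F^*WF$ and $b_i=F^*W_iu_i/\sqrt{r_i}$. By (8), $H=F^*W_iF-b_ib_i^*$. Writing $\mathbb E_i$ for the expectation over $w_i$ alone, we obtain
$$\mathcal V\preceq\sum_i|b_i|^2b_ib_i^*+\sum_i\mathbb E_i\big[|b_i|^2b_ib_i^*\big].$$
Here $|b_i|^2\prec\tau_F/m$, and $|b_i|^2\le\|G^{-1}\|$ always.

Since $\sum_ib_ib_i^*=F^*V\operatorname{diag}(r_i)V^*F$, the first sum has norm $\prec\psi_F\tau_F/m$ by (9). For the second sum, w.o.p.
$$|b_i|^2b_ib_i^*\preceq m^\varepsilon(\tau_F/m)\,F^*W_iu_iu_i^*W_iF .$$
The right side has conditional mean $m^\varepsilon(\tau_F/m^2)F^*W_iSW_iF$. By Markov's inequality, the conditional probability of the exceptional event is w.o.p. below any fixed power of $1/m$, so that event is negligible. By (9) the second sum obeys the same bound as the first.

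Thus $\|\mathcal V\|\prec\psi_F\tau_F/m$, while $\operatorname{tr}\mathcal V\le m^{O(1)}$ always. Use $\|\mathcal V\|_p^p\le\|\mathcal V\|^{p-1}\operatorname{tr}\mathcal V$ in Theorem 4 and take $p$ large. This gives
$$\|F^*(W-\mathbb EW)F\|\prec\sqrt{\psi_F\tau_F/m}. \tag{11}$$
Since $|b_i|^2\prec\tau_F/m$, the same bound holds for $W_i$.

**Step 4: the mean is close to $I$.** Let $Y=\mathbb EW_1$. Applying (11) to $W_i$, with the independent test vector $u_i$, gives
$$|r_i-r_Y(u_i)|\prec m^{-1/2}. \tag{12}$$
In particular $1/r_Y(u)\prec1$. So $u$ lies w.o.p. in the set $\mathcal G=\{r_Y\ge1/m,\ \theta\ge m^{-\varepsilon}\}$.

Define an error matrix $E$ by
$$I=WG+\sum_i1_{\mathcal G}(u_i)\frac{W_iu_iu_i^*}{r_Y(u_i)}+E .$$
This definition shows that $\|E\|\le m^{O(1)}$ always. By (7) and (8), w.o.p.
$$E=\sum_iW_iu_iu_i^*\big(r_i^{-1}-r_Y(u_i)^{-1}\big).$$
For unit vectors $f,g$, the bounds (10), (12) and Lemma 5 give $|f^*Eg|\prec m\cdot m^{-3/2}$. Hence $\|\mathbb EE\|\prec m^{-1/2}$. Likewise $\|\mathbb EW-Y\|\prec1/m$.

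Now take expectations, using the independence of $W_i$ and $u_i$. With $B$ as in Lemma 6, we get $\|YB-I\|\le\eta:=m^{-1/2+\varepsilon}$. The matrix $YB$ is similar to the Hermitian matrix $B^{1/2}YB^{1/2}$, so $(1-\eta)B^{-1}\preceq Y\preceq(1+\eta)B^{-1}$. Lemma 6 gives $\|Y-I\|\prec m^{-1/2}$. By (12),
$$|r_i-1|\prec m^{-1/2}.$$

**Step 5: the bias.** By (7) and (8),
$$W-I=\Big(WS-\sum_iW_iu_iu_i^*\Big)+\sum_iW_iu_iu_i^*(1-r_i^{-1}).$$
The bracket is polynomially bounded, and hence so is the last sum. The bracket has mean $\mathbb E[(W-W_1)S]$.

Let $f=Fg$ with $|g|=1$. Apply (10) to the vectors $f$ and $Sf$, and use (8), to get $|f^*(W-W_1)Sf|\prec\sigma_F/m$. The quadratic form of the last sum at $f$ is $\prec m\cdot(\sigma_F/m)\cdot m^{-1/2}$ in modulus. Therefore $\|F^*(\mathbb EW-I)F\|\prec\sigma_F/\sqrt m$. Together with (11), this proves (6).

**Step 6: centering.** Adding an unpenalized intercept to (1) shows that
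$$f^*(P-\hat S^\circ)f=\min_{c\in\mathbb C}\ (f-ce)^*(I-\hat S)(f-ce).$$
The same identity links $S^\circ$ and $S$. Let $v=G^{1/2}e/|G^{1/2}e|$ and $F=(I-vv^*)G^{1/2}T$. Carrying out the minimizations gives $P-S^\circ=G^{1/2}(I-vv^*)G^{1/2}$ and
$$T^*(S^\circ-\hat S^\circ)T=F^*(W-I)F-\frac{F^*(W-I)vv^*(W-I)F}{v^*Wv}.$$

The first of these identities implies $F^*SF=T^*S^\circ(I-S^\circ)T$. So (6) bounds the first term as required.

For the second term, (6) gives $v^*Wv\ge1/2$ w.o.p. Apply (6) once more to the matrix $[F,\sqrt{\psi_F}\,v]$, whose parameters are $O(\psi_F)$ and $O(\tau_F)$. The off-diagonal block gives $|F^*(W-I)v|^2\prec\tau_F/m$. ∎

**Extension to regression.** Take $T$ to be a single vector, and choose $C$ with $G\succeq m^{-C}I$. For a regular instance and each fixed target $f\ne0$, Theorem 5 and (1) give
$$\left|\frac{\min_\alpha\big(|f-Z\alpha|^2+m\lambda|\alpha|^2\big)}{f^*(I+K_\star)^{-1}f}-1\right|\prec m^{-1/2}.$$
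At $\lambda=0$ this is the approximation error of $m$ Fourier features, including its constant.

## 4. Canonical Correlation Analysis (CCA)

Regularized KCCA depends on the two views only through their smoothers $S_x$ and $S_y$. Its canonical correlations are the singular values of $S_x^{1/2}S_y^{1/2}$ (Fukumizu et al., 2007). Up to sign, these are also the eigenvalues of the block matrix studied by Lopez-Paz et al. (2014). In this section the smoothers are either all centered or all uncentered.

### 4.1. Randomized CCA With or Without a Ridge

Draw $m$ features for each view, independently. Let $\hat\rho_1\ge\hat\rho_2\ge\cdots$ be the RCCA correlations, computed from $\hat S_x$ and $\hat S_y$. Let $\rho_1\ge\rho_2\ge\cdots$ be the KCCA correlations for the two kernels defined by (4), at unit ridge. Put $\chi=\sum_j\rho_j^2$.

**Theorem 6.** *Suppose that both views are $\beta$-regular, with ridges that may be zero. Then*
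$$\max_j|\hat\rho_j-\rho_j|\prec\sqrt{\frac{1+\chi}{m}} .$$

*Proof.* We first randomize one view. Let $0\preceq B\preceq I$ be deterministic. Let $a_j^2$ and $\hat a_j^2$ be the ordered eigenvalues of $A=B^{1/2}SB^{1/2}$ and $\hat A=B^{1/2}\hat SB^{1/2}$. With $\zeta^2=(1+\operatorname{tr}A)/m$, we claim that
$$\max_j|\hat a_j-a_j|\prec\zeta. \tag{13}$$

For $j>m$ we have $\hat a_j=0$ and $a_j\le\zeta$. For $j\le m$, put
$$t=a_j^2+\zeta^2,\qquad T=\sqrt t\,B^{1/2}(A+t)^{-1/2}.$$
Then $\|T\|\le1$, and Theorem 5 with $C=1$ applies with $\sigma\le2t$ and $\tau\le m\zeta^2$. Hence w.o.p.
$$-h(A+t)\preceq\hat A-A\preceq h(A+t),\qquad h=m^\varepsilon\zeta/\sqrt t .$$
Monotonicity of eigenvalues gives $|\hat a_j^2-a_j^2|\le2ht$; the lower bound is trivial when $h>1$. So $|\hat a_j^2-a_j^2|\prec\zeta(a_j+\zeta)$. Dividing by $a_j$ when $a_j\ge\zeta$, and taking square roots otherwise, proves (13).

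Apply (13) to the first view with $B=S_y$. The singular values $\rho_j'$ of $\hat S_x^{1/2}S_y^{1/2}$ then satisfy $|\rho'_j-\rho_j|\prec\sqrt{(1+\chi)/m}$. At most $m$ of them are nonzero, so $\sum_j\rho_j'^2\prec1+\chi$. Finally, condition on the features of the first view, and apply (13) to the second view with $B=\hat S_x$. ∎

**Extension to Linear Discriminant Analysis.** Let $B$ be the projection onto the centered indicators of $c$ classes. If the input view is regular, (13) gives the discriminant correlations of randomized LDA to within $m^{o(1)}\sqrt{c/m}$.

## 5. Examples

### 5.1. Sharpness of the Rate

Let both views consist of $n$ orthonormal points. Take $\lambda=0$, centered features, and $\sqrt n\le m\le n^{1-c}$ for a fixed $c>0$. Here $\nu_k\asymp1/k$ for $1\le k\le n/2$, so the instance is regular.

By permutation symmetry, $S^\circ$ is a multiple of $P$, and its trace is at most $m$. Hence $\rho_1\le m/(n-1)$ and $\chi\le m^2/(n-1)$. Symmetry also gives $\mathbb E\hat S^\circ=mP/(n-1)$, so $\mathbb E\sum_j\hat\rho_j^2=m^2/(n-1)$. This sum has at most $m$ nonzero terms, whence $\mathbb E\hat\rho_1^2\ge m/(n-1)$. The root mean square of $\hat\rho_1-\rho_1$ is therefore at least of order $\sqrt{m/n}$. This matches Theorem 6 up to $m^{o(1)}$.

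### 5.2. When a Scalar Ridge Suffices

For a regular instance, let $\kappa_0>0$ solve $\kappa_0=\lambda+\kappa_0N(\kappa_0)/m$. Then $\kappa_0\ge\gamma/2$. Put $G_0=\kappa_0(K+\kappa_0)^{-1}$, and suppose that
$$|Q_{\kappa_0}-N(\kappa_0)|\prec m^{1-c}\quad\text{for some fixed }c>0.$$

Take $Y=G^{-1/2}G_0G^{-1/2}$. Then $\kappa\,r_Y(u)=\lambda+\kappa_0Q_{\kappa_0}/m$, which is w.o.p. within a factor $1\pm m^{-c+\varepsilon}$ of $\kappa_0$. Let $\mathcal G$ be the set where this holds and $\theta\ge m^{-\varepsilon}$. Lemma 6 applies with $\eta=O(m^{-c+\varepsilon})$, and gives
$$\|G^{-1/2}G_0G^{-1/2}-I\|\prec m^{-c}.$$
So the concentration of a single quadratic form is enough for the scalar law.

### 5.3. Reversing the Order of the Spectrum

With any scalar ridge, an eigenvector of $K$ with a larger eigenvalue is fitted at least as well. Fourier features can do the opposite.

**Theorem 7.** *For every $\eta\in(0,1)$ there is $\beta$ such that, for every large $m$, some $\beta$-regular instance with $\lambda=0$ has the following property. The matrix $K$ has real unit eigenvectors $f_1,f_2$, orthogonal to the constants, with eigenvalues $0<\mu_1\le\eta\mu_2$, and w.o.p.*
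$$f_1^*\hat Sf_1\ge1-\eta,\qquad f_2^*\hat Sf_2\le\eta .$$
*The same holds for $\hat S^\circ$.*

*Proof.* **The data.** Fix an integer $L$ and positive numbers $s,p_1,p_2$, to be chosen later. Let $J=2^L$. The points are $(\epsilon,e_j)$, where $\epsilon\in\{\pm1\}^L$ and the $e_j$ are orthonormal. They are repeated so that $(\epsilon,e_j)$ has relative frequency $\pi_j/J$. The indices $j$ form four blocks, on each of which $\pi_j$ is constant:

- a heavy block of $\lceil m/J\rceil$ indices, with total mass tending to $1/(1+s)$;
- a light block of $m^2$ indices, with total mass tending to $s/(1+s)$;
- two pairs, with $\pi_j\sim p_1/m$ and $\pi_j\sim p_2/m$ respectively.

Merging repeated points is an isometry, after which $z=\xi\otimes z'$ with $z'_j=\sqrt{\pi_j}\,e^{\mathrm iw'_j}$. In the Walsh basis, indexed by subsets $A$ of $[L]=\{1,\dots,L\}$,
$$\xi_A=\prod_{l\notin A}\cos w_l\prod_{l\in A}\mathrm i\sin w_l .$$
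With $c_A=\mathbb E|\xi_A|^2$ and $c=1-\exp(-1)$, we have
$$K=\operatorname{diag}(c_A)\otimes\big((1-c)\sqrt\pi\sqrt\pi^{\,T}+c\operatorname{diag}(\pi)\big).$$
The light block gives $N(\nu)\asymp1/\nu$ for $\nu\ge m^{-2}$. So the instance is regular, with $\beta$ independent of $m$.

**The fixed point.** By uniqueness, $K_\star$ commutes with the sign changes of the $w_l$ and with permutations inside blocks. Like $K$, it is therefore scalar on each product of a Walsh vector with the zero-sum vectors of one block. Let $k_A$ be its value for the heavy block, and put $g_A=1/(1+k_A)$. For the light block, $\operatorname{tr}S\le m$ shows that the value of $G$ is $1-O(1/m)$.

By Hoeffding's inequality, the zero-sum parts of $z'$ on these two blocks have squared norms $c/(1+s)+o(1)$ and $cs/(1+s)+o(1)$ w.o.p. The rest of $z$ is $\sqrt{1-c}\,\xi\otimes\sqrt\pi+o(1)$. It contributes $o(1)$ to $z^*Gz$, by (5) and $\gamma\le1/m$. Thus w.o.p.
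$$m\kappa=\frac{c\,(s+q)}{1+s}+o(1),\qquad q=\sum_Ag_A|\xi_A|^2 .$$

Insert this into (4). The exceptional event is negligible because $1/\kappa\le m^{O(1)}$. It follows that the $k_A$ are bounded, and that each limit point solves
$$k_A=J\,\mathbb E\frac{|\xi_A|^2}{s+q}. \tag{14}$$
The scaling argument of Theorem 3 shows that (14) has only one solution, which we now denote by $k_A$.

In the same way, on the product of Walsh vector $A$ with the zero-sum vector of pair $i$, the eigenvalue of $K_\star$ tends to $p_i(1+s)k_A/J$. The eigenvalue of $K$ there is asymptotic to $c\,c_Ap_i/m$.

**The limit $s\to0$.** Multiply (14) by $g_A$ to get
$$1-g_A=J\,\mathbb E\frac{g_A|\xi_A|^2}{s+q}.$$
Summing over $A$ shows that $t=\sum_Ag_A$ equals $J\,\mathbb E[s/(s+q)]$. Since $q\ge t\min_A|\xi_A|^2$, and this minimum is almost surely positive, $t\to0$ as $s\to0$. Since $q\le t$, it follows that $s/t\to0$ too.

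By dominated convergence, every limit point $\bar g$ of $g/t$ satisfies
$$\mathbb E\,\frac{\bar g_A|\xi_A|^2}{\sum_B\bar g_B|\xi_B|^2}=\frac1J\quad\text{for all }A .$$
So $\bar g>0$, and $\log\bar g$ is a critical point of
$$v\mapsto J\,\mathbb E\log\sum_A\exp(v_A)|\xi_A|^2-\sum_Av_A .$$
This function is strictly convex modulo constant vectors, so $\bar g$ is unique.

By independence of the $w_l$, the solution is $\bar g_A\propto y^{|A|}$, where $y$ solves
$$\mathbb E\,\phi_y(\sin^2w_1)=\tfrac12,\qquad\phi_y(x)=\frac{yx}{1-x+yx}.$$
Let $y_0=\mathbb E\cos^2w_1/\mathbb E\sin^2w_1>1$. The function $\phi_{y_0}$ is strictly concave and equals $1/2$ at $\mathbb E\sin^2w_1$. Since $\phi_y$ increases with $y$, Jensen's inequality gives $y>y_0$. Consequently, as $s\to0$,
$$\frac{c_\emptyset}{c_{[L]}}\cdot\frac{k_{[L]}}{k_\emptyset}\longrightarrow(y_0/y)^L. \tag{15}$$

**The choice of parameters.** Choose $L$, and then $s$, so that the left side of (15) is below $\eta^3/8$. Let $f_1$ correspond to $A=\emptyset$ and the first pair. Let $f_2$ correspond to $A=[L]$ and the second pair. Choose $p_1,p_2$ so that the eigenvalues of $K_\star$ on $f_1$ and $f_2$ tend to $2/\eta$ and $\eta/2$.

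Then $\mu_1/\mu_2$ tends to $4/\eta^2$ times the left side of (15), which is below $\eta/2$. Meanwhile
$$f_1^*Sf_1\to\frac2{2+\eta},\qquad f_2^*Sf_2\to\frac\eta{2+\eta}.$$
Centering leaves these values unchanged, because the $f_i$ are eigenvectors of $K_\star$ orthogonal to the constants. Theorem 5 completes the proof. ∎

The number $f_i^*\hat S^\circ f_i$ is the squared canonical correlation between the features and the scalar variable $f_i$. On these data, Gaussian KCCA ranks $f_2$ above $f_1$ at every positive ridge. Its ridgeless randomized version finds a correlation near one with $f_1$ and near zero with $f_2$.
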